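# Optimal dialing in retrial queues with two-way communication and an unobservable orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blended call center must decide when to place outgoing calls without knowing how many blocked customers are about to call again. We solve this control problem, for long-run average criteria, in two models. Both have Poisson arrivals, persistent customers, exponential retrial times and no record of blocked attempts. Given the history of the servers, the orbit size is exactly Poisson, with a mean $X(t)$ that obeys a scalar differential equation.

For the stable unreliable $M/G/1$ retrial queue with two-way communication and finite second moments, the rule that dials when $X(t)$ falls to a fixed level minimizes every nondecreasing convex cost of the orbit size simultaneously. The comparison is with all history-dependent policies that attain the same outgoing throughput. The level and the resulting orbit distribution are given by explicit integrals. For $c$ reliable servers with a common exponential service time, a linear holding cost and a reward per outgoing call, an optimal policy reserves a number of servers that depends only on $X(t)$. That number is determined by a reflected differential equation with one unknown constant.

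**Keywords** Retrial queueing system · Call blending · Server breakdown · Partial observation · Increasing convex order

**Mathematics Subject Classification** 60K25 · 90B22 · 93E20

## 1 Introduction

Operators in a blended call center answer incoming calls and use their spare time to make outgoing ones. Each outgoing call raises productivity, but it may also block a customer, who then joins an orbit and tries again later. The orbit is virtual and cannot be observed (Phung-Duc 2019). An idle operator therefore does not know whether nobody is waiting or many customers are about to redial, and must still decide when to dial.

The retrial literature has mostly evaluated one prescribed rule, under which an idle server dials after an exponential time. Artalejo and Phung-Duc (2012, 2013) analyzed it for Markovian and $M/G/1$ systems. Senthil Kumar, Dadlani and Kim (2015) added breakdowns with general repair times and obtained the stability condition, the orbit distribution and reliability indices. These studies do not determine how small the orbit can be for a given volume of outgoing calls, or which rule makes it smallest.

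Optimal blending is understood when customers wait in a visible queue. For equal exponential service times, Bhulai and Koole (2003) and Gans and Zhou (2003) showed that it is optimal to reserve a fixed number of servers, up to randomization. Work on unobservable queues has concentrated on admission control; see Lin and Ross (2003) and Hassin and Ravner (2026). The latter authors use only the most recent admission and note that optimal use of the whole history seems hard. To our knowledge, no optimal dialing policy has been identified for a retrial queue with an unobservable orbit.

The goal of this paper is to find such policies. We assume Poisson arrivals and persistent customers with exponential retrial times, and we obtain three results.

1. Under every policy, the history of the servers reduces to one number $X(t)$, given which the orbit size is Poisson (Theorem 1).
2. In the model of Senthil Kumar et al., with load below one and finite second moments, a single threshold on $X(t)$ minimizes the long-run orbit size in increasing convex order for a given outgoing throughput (Theorem 3). The threshold does not depend on the cost function. In terms of the mean orbit size, exponential dialing is always strictly worse, though by a factor of less than two.
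3. For $c$ reliable servers with equal exponential service times and linear costs, an optimal policy reserves $R(X(t))$ servers (Theorem 4). The level $R$ is nonincreasing in the reward for outgoing calls. We prove that it is nondecreasing in $X$ when retrials are sufficiently slow (Theorem 5).

The closest antecedent of Theorem 1 that we know is the pseudo-Bayesian broadcast scheme of Rivest (1987). There a Poisson estimate of the backlog remains exact after idle and successful slots, but must be approximated after collisions. Our balance identity is a form of the level-crossing method (Brill and Posner 1977). The sign arguments draw on total positivity (Karlin 1968) and on the sign-change principle for tridiagonal systems (Smillie 1984), and are proved here in the form needed.

Section 2 describes the model and derives the filter. Section 3 gives the steady-state distribution under the threshold rule. Section 4 proves that the rule is optimal and computes its performance and reliability measures. Section 5 treats several servers, Section 6 gives an example, and Section 7 concludes.

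## 2 System model formulation

Primary incoming calls arrive at $c$ servers in a Poisson process of rate $\lambda$. The system is *full* when every server is busy or under repair. A call that finds it full joins the orbit and retries at rate $\nu$ until it is answered. Let $N(t)$ be the orbit size. The system starts empty, and all primitive random variables are independent.

In Sections 3 and 4 we take $c=1$ and use the model of Senthil Kumar et al. (2015). The index $i=1$ refers to incoming calls and $i=2$ to outgoing calls. A type $i$ service time is positive, with Laplace transform $\tilde S_i$ and moments $\mu_{i,k}$. During this service the server fails at rate $\beta_i$. A repair time has transform $\tilde R_i$ and moments $\gamma_{i,k}$, and service resumes after the repair. The total time $B_i$ for which the call occupies the server has transform $\tilde B_i(s)=\tilde S_i(s+\beta_i-\beta_i\tilde R_i(s))$. Its first two moments are
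$$
b_i=\mu_{i,1}(1+\beta_i\gamma_{i,1}),\qquad b_{i,2}=\mu_{i,2}(1+\beta_i\gamma_{i,1})^2+\beta_i\mu_{i,1}\gamma_{i,2}.
$$
We assume that $b_{1,2},b_{2,2}<\infty$ and $\sigma_1=\lambda b_1<1$.

The controller observes the start, end and type of every call handled, as well as all failures and repairs. It does not observe blocked attempts. Let $\mathcal F_t$ be generated by this record up to time $t$ and by an independent randomization. A *policy* starts outgoing calls at $\mathcal F_t$-stopping times $t_1\le t_2\le\cdots$ at which a server is free. Let $O(t)$ count the outgoing calls started by time $t$. The *throughput* of the policy is $\liminf_{t\to\infty}E[O(t)]/t$.

Define a continuous process $X$, computable from the record, by $X(0)=0$ and
$$
X'(t)=\begin{cases}\lambda,&\text{if the system is full},\\ -\nu X(t),&\text{otherwise}.\end{cases}\tag{1}
$$

**Theorem 1.** *For any number of servers and any policy, the conditional law of $N(t)$ given $\mathcal F_t$ is Poisson with mean $X(t)$. While the system is not full, incoming calls are answered with $\mathcal F_t$-intensity $\lambda+\nu X(t)$.*

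*Proof.* Condition also on the randomization and on the service, failure and repair times of the successive calls of each type. These are independent of the arrival and retrial clocks. We use induction over the recorded events, of which there are finitely many in any bounded interval.

Suppose that the orbit is conditionally Poisson with mean $x$ just after one event. Unless an incoming call is answered first, the time of the next event is determined by the conditioning.

If the system is full, then $u$ time units later the orbit has gained an independent Poisson number of calls with mean $\lambda u$. Nothing has been learned about it in the meantime.

If the system is not full, the next attempts of the orbiting calls form a Poisson process with intensity $\nu xe^{-\nu u}$, $u>0$. The next answered call is the first point of its superposition with the primary arrivals, which gives the stated intensity. Condition on this first point being at $u$, or on there being no point before $u$. In either case the points after $u$ are still Poisson, so the number of calls left in orbit is Poisson with mean $xe^{-\nu u}$.

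This completes the induction. Since $X$ is adapted to $\mathcal F_t$, the extra conditioning can be removed. $\square$

Differentiating $X^2$ in (1) gives a pathwise bound that we use several times:
$$
X(t)^2+2\nu\int_0^tX^2\,\mathbf 1\{\text{not full}\}\,ds\le2\lambda\int_0^tX\,ds.\tag{2}
$$

## 3 Steady-state distribution

Let $c=1$. For $\ell>0$, the *threshold rule* $\pi_\ell$ dials whenever the server is idle and $X\le\ell$. Thus, after a call that ends with $X=x>\ell$, the server waits $\nu^{-1}\log(x/\ell)$ time units and dials if no call has come in.

Put $\xi_i=\lambda B_i$ and define
$$
p(x)=\frac{\nu x}{\lambda+\nu x},\qquad K_i\varphi(x)=E\int_x^{x+\xi_i}\varphi(y)\,dy,\qquad A\varphi=\lambda(p\varphi-K_1\varphi).
$$
We first establish a balance identity that holds under every policy.

**Lemma 1.** *For every policy and every bounded continuous $\varphi$ on $[0,\infty)$,*
$$
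E\int_0^tA\varphi(X(s))\,ds=E\sum_{t_n\le t}K_2\varphi(X(t_n))+\epsilon(t),
$$
*where $|\epsilon(t)|\le\mathrm{const}\cdot E[X(t)]+o(t)$.*

*Proof.* Let $\Phi'=\varphi-A\varphi/\lambda$. By (1),
$$
\frac{d}{dt}\Phi(X)+A\varphi(X)=\begin{cases}\lambda\varphi(X),&\text{if the server is occupied},\\-(\lambda+\nu X)K_1\varphi(X),&\text{if it is idle}.\end{cases}\tag{3}
$$
Over a type $i$ call that starts at $X=x$, the integral of $\lambda\varphi(X)$ has conditional mean $K_i\varphi(x)$. By Theorem 1, the contributions of the incoming calls cancel the idle term in expectation.

Two errors remain. The first is $\Phi(X(t))-\Phi(0)$, which is at most a constant times $X(t)$ in absolute value. The second is bounded by a constant times the remaining duration of the call in progress at $t$. The expected number of calls started by time $t$ grows at most linearly. Hence, for any $L>0$, this duration has mean at most $L+\mathrm{const}\cdot(1+t)\max_iE(B_i-L)^+$. Its mean is therefore $o(t)$. $\square$

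Let $\mathcal C$ be the class of continuous functions on $(0,\infty)$ that grow at most linearly at infinity.

**Lemma 2.** *For $f\in\mathcal C$, the equation $AJ=f$ has exactly one solution in $\mathcal C$, namely*
$$
J_f=\sum_{n\ge0}(p^{-1}K_1)^n\frac{f}{\lambda p}.\tag{4}
$$
*The solution $J_1$ for $f\equiv1$ is completely monotone, has $J_1'<0$, and tends to $1/(\lambda(1-\sigma_1))$ at infinity.*

*Proof.* Fix $\varepsilon>0$ and $\sigma_1<\sigma'<\sigma''<1$. For large $L$,
$$
K_1(x+L)=\sigma_1(x+L)+E[\xi_1^2]/2\le\sigma'(x+L).
$$
Moreover, $K_1e^{-\gamma x}\le e^{-\gamma x}/\gamma$. Choose $\gamma$ with $1/(\gamma p(\varepsilon))\le\sigma''/2$. Since $\sigma'/p(x)\le\sigma''$ for large $x$, the function $w=x+L+L'e^{-\gamma x}$ satisfies $p^{-1}K_1w\le\sigma''w$ on $[\varepsilon,\infty)$ when $L'$ is large. Thus $p^{-1}K_1$ is a contraction for the norm $\sup_{x\ge\varepsilon}|\varphi|/w$. This proves (4) and uniqueness.

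The function $1/p=1+\lambda/(\nu x)$ is completely monotone with negative derivative. Complete monotonicity is preserved by $K_1$, by products and by convergent sums. For $f\equiv1$, the $n$th term of (4) decreases to $\sigma_1^n/\lambda$ as $x\to\infty$. The remaining claims follow. $\square$

By (4), $J_f(x)$ depends only on the values of $f$ on $[x,\infty)$, and it is increasing in those values.

**Theorem 2.** *Under $\pi_\ell$, the process $X$ is regenerative with finite mean cycle length. The throughput*
$$
\theta(\ell)=1/K_2J_1(\ell)
$$
*increases continuously and strictly from $0$ to $\theta_{\max}=(1-\sigma_1)/b_2$ as $\ell$ runs over $(0,\infty)$. If $X_\ell$ has the long-run distribution of $X$, then*
$$
E f(X_\ell)=\theta(\ell)\,K_2J_f(\ell),\qquad f\in\mathcal C.\tag{5}
$$
*Write $\theta=\theta(\ell)$ and $\kappa_i(s)=(1-\tilde B_i(\lambda s))/s$. The long-run orbit size $N_\ell$ has generating function*
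$$
E z^{N_\ell}=\frac{\lambda\Psi(s)+\theta\kappa_2(s)e^{-\ell s}}{\lambda(1-\kappa_1(s))},\qquad s=1-z,\tag{6}
$$
*where*
$$
\Psi(s)=\frac\theta\nu\int_s^\infty\frac{\kappa_2(u)}{1-\kappa_1(u)}\exp\Big(-\ell u+\frac\lambda\nu\int_s^u\frac{\kappa_1(v)}{1-\kappa_1(v)}\,dv\Big)du.\tag{7}
$$
*The threshold and the throughput are related by $\Psi(0)=1-\sigma_1-\theta b_2$.*

*Proof.* The rule first makes consecutive outgoing calls until $X$ exceeds $\ell$. From then on $X\ge\ell$, and the rule dials exactly when $X=\ell$. These dialing times are regeneration epochs.

Start from an idle server with $X=x>\ell$, and let $\tau$ be the time needed to reach $\ell$. Take $f(y)=1+y$ and $\varphi=J_f$ in (3). Then $\Phi'\ge0$ by (4), and $\Phi$ grows at most quadratically. Integrate (3) up to the earlier of $\tau$ and the end of the $n$th call. All terms are integrable because the second moments are finite, and the right side has mean zero. Letting $n\to\infty$ gives
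$$
E\int_0^\tau(1+X)\,dt\le\Phi(x)-\Phi(\ell).
$$
Since $E\xi_2^2<\infty$, the integral of $1+X$ has finite mean over the initial phase and over a cycle.

For bounded $f$, apply Lemma 1 to the bounded function $J_f(\max(x,\ell))$. The error is $o(t)$ by (2), so the renewal-reward theorem gives (5). The choice $f\equiv1$ identifies the throughput. Monotone convergence in (4) extends (5) to $\mathcal C$. By Lemma 2, $K_2J_1$ decreases continuously and strictly to $b_2/(1-\sigma_1)$. It diverges as $\ell\downarrow0$ because $J_1(x)\ge1/(\nu x)$.

Equation (5) can be rewritten as
$$
E\,A\varphi(X_\ell)=\theta K_2\varphi(\ell),\qquad\varphi\in\mathcal C.\tag{8}
$$
Put $\Psi(s)=E[(1-p(X_\ell))e^{-sX_\ell}]$, so that $Ee^{-sX_\ell}=\Psi-\nu\Psi'/\lambda$. With $\varphi=e^{-sx}$, equation (8) becomes
$$
-\nu(1-\kappa_1)\Psi'=\lambda\kappa_1\Psi+\theta\kappa_2e^{-\ell s}.
$$
Nonzero solutions of the homogeneous equation decay at most polynomially, because $\kappa_1(s)\le\min(\sigma_1,1/s)$. Since $\Psi(s)\le e^{-\ell s}$, formula (7) follows. Theorem 1 gives $Ez^{N_\ell}=Ee^{-sX_\ell}$, and hence (6). Finally, $\varphi\equiv1$ in (8) gives the value of $\Psi(0)$. $\square$

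## 4 Performance and reliability analysis

### 4.1 Optimality of the threshold rule

The following theorem is our main result.

**Theorem 3.** *Consider the unreliable single-server system, with $\sigma_1<1$ and finite second moments. Let $0<\theta<\theta_{\max}$, and let $\ell$ solve $\theta(\ell)=\theta$. For every policy with throughput at least $\theta$ and every nondecreasing convex $h:\mathbb Z_+\to\mathbb R$,*
$$
\liminf_{t\to\infty}\frac1t\,E\int_0^th(N(s))\,ds\ \ge\ E\,h(N_\ell).
$$

Every such $h$ is a constant plus a nonnegative combination of the functions $(n-j)^+$, $j\ge0$. By Fatou's lemma it suffices to treat $h(n)=(n-j)^+$. Let $H(x)$ be the mean of $h$ under the Poisson law with mean $x$. Then $Eh(N(t))=EH(X(t))$ by Theorem 1. The derivative $H'(x)$ is the probability that this Poisson variable is at least $j$. It is positive and nondecreasing on $(0,\infty)$, and tends to $1$.

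The next lemma is the reason why one threshold serves all these costs.

**Lemma 3.** *Let $g\in\mathbb R$ and $J=J_H-gJ_1$. Then $J'$ is continuous, bounded on each $[\varepsilon,\infty)$, and bounded below by a positive constant for large $x$. If $J'(x_0)=0$, then $J(x_0)>0$, $J'<0$ on $(0,x_0)$, and $J'>0$ on $(x_0,\infty)$.*

*Proof.* We have $pJ=(H-g)/\lambda+K_1J$, and $K_1J$ has the continuous derivative $EJ(x+\xi_1)-J(x)$. Hence $J'\in\mathcal C$ and
$$
pJ'=H'/\lambda-p'J+K_1J'.\tag{9}
$$
Thus $J'=J_f$ with $f=H'-\lambda p'J$. Since $f\to1$ at infinity, (4) gives the stated bounds.

Suppose that $J'$ has a zero, and let $x_0$ be the largest one. Then $K_1J'(x_0)\ge0$, so (9) yields $J(x_0)>0$. For $x<x_0$, put $v(x)=\int_x^{x_0}(J')^+$. Since $J'>0$ beyond $x_0$,
$$
K_1J'(x)\le v(x)+K_1J'(x_0),\qquad J(x)\ge J(x_0)-v(x).
$$
Subtract (9) at $x_0$ from (9) at $x$ and use $H'(x)\le H'(x_0)$. This gives
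$$
p(x)J'(x)\le(1+p'(x))\,v(x)-\big(p'(x)-p'(x_0)\big)J(x_0).\tag{10}
$$
The subtracted term is positive because $p'$ is strictly decreasing. Therefore $-v'\le(1+p')v/p$. As $v(x_0)=0$, Gronwall's inequality gives $v\equiv0$ on $(0,x_0)$. Now (10) shows that $J'<0$ there. $\square$

*Proof of Theorem 3.* We construct a dual function, truncate it, and apply Lemma 1.

*Step 1: the dual function.* Let $\omega=-J_1'>0$ and $\Lambda=J_H'/\omega$, so that $J'=(\Lambda+g)\omega$. Lemma 3 with $g=-\Lambda(x)$ shows that $\Lambda(y)>\Lambda(x)$ for $y>x$. The function $\omega$ is completely monotone, and hence log-convex.

Now fix $g$ by the condition
$$
K_2J'(\ell)=\int_0^\infty J'(\ell+u)\Pr[\xi_2>u]\,du=0.
$$
Then $J'$ changes sign at a point $x_0=\ell+u_0$ with $u_0>0$. By Lemma 3, $J\ge J(x_0)>0$.

Let $y>\ell$. By log-convexity, $q(u)=\omega(y+u)/\omega(\ell+u)$ is nondecreasing. Hence, for all $u\ge0$,
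$$
J'(y+u)\ge q(u)J'(\ell+u)\ge q(u_0)J'(\ell+u).
$$
Integration gives $(K_2J)'(y)\ge0$. For $y<\ell$ both inequalities are reversed. We have therefore found $J>0$ with
$$
AJ=H-g,\qquad K_2J(y)\ge r:=K_2J(\ell)>0\quad(y>0).\tag{11}
$$
The inequality extends to $y=0$ by monotone convergence, since $J$ is the sum of a decreasing function and a Lipschitz function. By (5),
$$
Eh(N_\ell)=EH(X_\ell)=g+r\theta.\tag{12}
$$

*Step 2: truncation.* Let $J^M=\min(J,M)$, extended continuously to $0$. We claim that, given $\varepsilon>0$, all large $M$ satisfy
$$
K_2J^M(x)\ge r-\varepsilon,\qquad AJ^M(x)\le H(x)-g+\varepsilon(1+x)\qquad(x\ge0).\tag{13}
$$
Since $J\to\infty$, the first inequality holds outside a fixed compact interval once $M$ is large. On that interval the continuous functions $K_2J^M$ increase to a limit that is at least $r$, so the inequality follows by compactness.

For the second inequality, let $[x_M,y_M]$ be the closure of $\{J\le M\}$. Then $x_M\to0$ and $y_M\to\infty$. Let $L$ be a Lipschitz constant of $J$ on $[x_0,\infty)$. For $x_M\le x\le y_M$,
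$$
AJ^M(x)-H(x)+g\le\tfrac12\lambda L\,E\big[((\xi_1+x-y_M)^+)^2\big].
$$
For $x>y_M$, once $p(y_M)>\sigma_1$,
$$
AJ^M(x)-H(x)+g\le\lambda(\sigma_1-p(x))(J(x)-M)+\tfrac12\lambda LE\xi_1^2\le\tfrac12\lambda LE\xi_1^2.
$$
These upper bounds are uniformly bounded and tend to zero uniformly on bounded sets. This proves the claim on $[x_M,\infty)$, with $\varepsilon/2$ in place of $\varepsilon$. On $(0,x_M)$ the derivative of $AJ^M$ is
$$
\lambda\big(p'(x)M+M-EJ^M(x+\xi_1)\big)\ge0.
$$
Thus $AJ^M(x)\le AJ^M(x_M)$ there, and (13) follows because $x_M\to0$.

*Step 3: conclusion.* We may assume that the lower limit in the theorem is finite. Take a sequence of times along which it is attained. Since $H(x)\ge x-j$, the averages $t^{-1}E\int_0^tX\,ds$ are bounded along this sequence, say by $\bar x$. By (2), $E[X(t)]=o(t)$ along it. For $\varepsilon<r$, Lemma 1 with $\varphi=J^M$ and (13) show that the lower limit is at least
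$$
g+(r-\varepsilon)\theta-\varepsilon(1+\bar x).
$$
Let $\varepsilon\downarrow0$ and use (12). $\square$

### 4.2 Expected orbit size and waiting time

Fix the throughput $\theta$. Let $p_0=1-\sigma_1-\theta b_2$ be the fraction of idle time, and put
$$
U=\frac{\lambda^2b_{1,2}+\lambda\theta b_{2,2}}{2(1-\sigma_1)},\qquad Q=\frac{\lambda(1-p_0)}{\nu p_0}.
$$
Exponential dialing attains this throughput at rate $\alpha=\theta/p_0$. By Eq. (25) of Senthil Kumar et al. (2015), its mean orbit size is $U+Q$.

**Corollary 1.** *Under the assumptions of Theorem 3, the least mean orbit size at throughput $\theta$ is*
$$
E[N_\ell]=U+Q-\frac{\theta}{\theta_{\max}}(Q-\ell).\tag{14}
$$
*It satisfies $\max(U,Q)<E[N_\ell]<U+Q$. Moreover, $E[N_\ell]-Q\to0$ as $\theta\uparrow\theta_{\max}$.*

*Proof.* Formula (14) is (8) with $\varphi(x)=x+\lambda/\nu$, and it implies $E[N_\ell]>U$. The identity $\Psi(0)=p_0$ reads
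$$
E\frac1{\lambda+\nu X_\ell}=\frac1{\lambda+\nu Q}.
$$
By (1), $X_\ell$ has no atoms, so $X_\ell>\ell$ almost surely. Hence $\ell<Q$, which gives the upper bound. The same identity yields
$$
E[N_\ell]-Q=E\,\frac{\nu(X_\ell-Q)^2}{\lambda+\nu X_\ell}>0.\tag{15}
$$

Let $Z_\ell=X_\ell-\ell$. Since $1/p$ is decreasing, (4) and (5) show that, for $\ell\ge1$, the law of $Z_\ell$ is at most $\theta_{\max}/\theta(1)$ times the law of $Z_1$. These variables are therefore uniformly integrable. Also $0<Q-\ell<EZ_\ell$. Thus (15) is at most
$$
2E\frac{Z_\ell^2}{\ell+Z_\ell}+\frac{2(EZ_\ell)^2}{\ell},
$$
which tends to zero as $\ell\to\infty$. $\square$

By Little's law, the mean waiting time in orbit under $\pi_\ell$ is $E[N_\ell]/\lambda$. The term $U$ contains all the second moments of the service and repair times. Exponential dialing always pays this term in full on top of $Q$, whereas optimal dialing removes it as the throughput approaches capacity.

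### 4.3 Server availability and failure frequency

Under $\pi_\ell$, incoming and outgoing calls are handled at rates $\lambda$ and $\theta$. A type $i$ call causes $\beta_i\mu_{i,1}$ failures on average. The availability and the failure frequency are therefore
$$
P_a=1-\lambda\beta_1\mu_{1,1}\gamma_{1,1}-\theta\beta_2\mu_{2,1}\gamma_{2,1},\qquad P_f=\lambda\beta_1\mu_{1,1}+\theta\beta_2\mu_{2,1}.
$$
Exponential dialing has the same values at the same throughput, so the smaller orbit costs nothing in reliability.

## 5 The multi-server system

We now take $c$ reliable servers. As in the optimality theorem of Bhulai and Koole (2003), both call types have exponential service times of rate $\mu$. Assume that $\delta=c\mu-\lambda>0$, and let $C(t)$ be the number of busy servers. Each outgoing call earns a reward $r>0$, and the aim is to minimize
$$
\Gamma=\limsup_{t\to\infty}\frac1t\,E\Big[\int_0^tN(s)\,ds-rO(t)\Big].
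$$

### 5.1 A reflected differential equation

Write $a=\lambda+\nu x$ and $\eta=\mu r$. Given a continuous function $\chi$ on $[0,\infty)$, define for $0\le k<c$
$$
F_k(x,D)=a(D_{k+1}-D_k)-(k+1)\mu D_k+k\mu D_{k-1}-\eta,\qquad D_c:=\frac{\chi(x)+c\mu D_{c-1}}{\lambda}.
$$
A *solution* is a locally Lipschitz function $D=(D_0,\dots,D_{c-1})$ on $(0,\infty)$, bounded near $0$, such that almost everywhere
$$
\nu xD_k'=F_k(x,D)+y_k,\qquad D_k\ge0,\quad y_k\ge0,\quad y_kD_k=0.\tag{16}
$$
Call $W$ a *subsolution* if $\nu xW'\le F(x,W)$. Call it a *supersolution* if $W\ge0$ and $\nu xW'\ge F(x,W)$.

Away from $0$, (16) is a Lipschitz equation with normal reflection, so its initial value problem is well posed. The linear part $\mathbf M(x)$ of $F$ is tridiagonal with nonnegative off-diagonal entries. Gronwall's inequality, applied to the positive parts of differences, gives the usual comparison principle. A solution that starts below a supersolution stays below it, and one that starts above a subsolution stays above it.

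To handle the point $0$, define $v_k>0$ by $\lambda v_k-k\mu v_{k-1}=c-k$. Every entry of $\mathbf M(0)v$ is $-1$, so $\mathbf M(x)v\le-1/2$ near $0$. Near $0$, and for small $\gamma>0$, adding $\varepsilon x^{-\gamma}v$ thus preserves supersolutions, and subtracting it preserves subsolutions. Letting $\varepsilon\downarrow0$ shows that comparison from $0$ needs no initial inequality when both functions are bounded near $0$.

In particular, the solution is unique and nondecreasing in $\chi$. It exists because the solutions started from zero at $x=\varepsilon$ increase as $\varepsilon\downarrow0$ and, near $0$, stay below a large multiple of $v$. Adding multiples of $v$ shows in the same way that the solution depends continuously on an additive constant in $\chi$.

**Lemma 4.** *There is a $G>0$ for which the solution with $\chi(x)=G-x$ satisfies*
$$
D_0\le D_1\le\dots\le D_{c-1}<D_c,\qquad\lim_{x\to\infty}\frac{D_{c-1}(x)}x=\frac1\delta,\qquad\lim_{x\to\infty}D_0(x)=\infty.
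$$

*Proof.* For $G>0$, put $d=D_c-D_{c-1}=(G-x+\delta D_{c-1})/\lambda$. This is positive near $0$.

We first show that $D$ is ordered on any interval $(0,x_1]$ on which $d\ge0$. Let $W_k=\min_{k\le j<c}D_j$. If the minimum is attained only at $j=k$, then $F_k(x,D)\ge F_k(x,W)$. If it is attained at some $j>k$, then
$$
F_j(x,D)\ge-\mu D_j-\eta\ge F_k(x,W).
$$
Thus $W$ is a supersolution. Hence $D\le W$, which is the required ordering.

Call $G$ *low* if $d$ has a zero, and let $x_1$ be the first one. The constant vector with entries $D_{c-1}(x_1)$ is then a supersolution on $[x_1,\infty)$. So $D$ is bounded and $d\to-\infty$. By continuity and monotonicity in $G$, the low values form an open initial interval of $(0,\infty)$. This interval is nonempty, since $D\equiv0$ for small $G$.

It is also bounded. To see this, put $W_k=(x+\gamma k)/\delta-L$ with $\gamma=1+\mu/\nu$. Choose $L$ so that
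$$
\gamma(\lambda-2c\mu)/\delta+\mu L\ge\eta,
$$
and then take $G\ge\delta L+\lambda\gamma/\delta$. Substitution shows that $W$ is a subsolution, and $D\ge W$ gives $d\ge\gamma/\delta$.

Let $G$ now be the supremum of the low values. It is not low, so $d>0$ everywhere. This gives the ordering and the bound $D_{c-1}>(x-G)/\delta$.

For the matching upper bound, fix $L>1/\delta$. For every positive value of the constant in $\chi$,
$$
\nu xD_{c-1}'\ge a(\delta D_{c-1}-x)/\lambda-c\mu D_{c-1}-\eta.
$$
Hence there is an $\bar x$, independent of that constant, beyond which $D_{c-1}$ cannot cross the line $Lx$ from above. Solutions for low values are bounded, so they lie below this line on $[\bar x,\infty)$. By continuity, so does the solution at $G$. This proves the first limit.

Finally, $D_k'\ge D_{k+1}-2D_k-1$ for large $x$. Downward induction gives $D_k\to\infty$ for every $k$. $\square$

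### 5.2 The optimal policy

For the solution in Lemma 4, define
$$
R(x)=\#\{0\le k<c:D_k(x)>0\}\quad(x>0),\qquad R(0)=0.
$$

**Theorem 4.** *In the reliable exponential model with $\lambda<c\mu$, the policy that dials whenever more than $R(X(t))$ servers are free minimizes $\Gamma$ over all policies. The minimum is $G-\delta r$.*

*Proof.* Counting the calls that enter and leave service gives
$$
E[O(t)]=\delta t-\mu E\int_0^t(c-C)\,ds+E[X(t)+C(t)].
$$
Put $Y(t)=E\int_0^t(X+\eta(c-C))\,ds$. By (2), $E[X(t)]\le\sqrt{2\lambda Y(t)}$. Hence $\Gamma=\limsup Y(t)/t-\delta r$.

Define
$$
V(k,x)=V_0+\int_0^xD_c(y)\,dy-\sum_{j=k}^{c-1}D_j(x).
$$
By Lemma 4, we can choose $V_0$ so that $V$ lies between two positive multiples of $(1+x)^2$. By Theorem 1, between dialing epochs $(C,X)$ has a generator $\mathcal L$ with
$$
\mathcal LV(k,x)=-\nu x\,\partial_xV(k,x)+aD_k-k\mu D_{k-1}.
$$
This formula also holds for $k=c$, where it equals $\lambda D_c-c\mu D_{c-1}=G-x$. Subtracting consecutive values of $k$ and using (16) gives, almost everywhere,
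$$
\mathcal LV(k,x)+x+\eta(c-k)-G=\sum_{j=k}^{c-1}y_j(x)\ge0.\tag{17}
$$
By the ordering in Lemma 4, the right side vanishes where $D_k(x)>0$. Dialing in state $(k,x)$ increases $V$ by $D_k(x)\ge0$.

The stated policy fills all servers at time $0$. After that, it dials exactly when $C<c$ and $D_C(X)=0$. Its outgoing calls leave $V$ unchanged, and the right side of (17) is zero for almost all times. Since $X(t)\le\lambda t$, Dynkin's formula applies and gives $Y(t)\le Gt+V_0$.

For an arbitrary policy, use $\psi(V)=\varepsilon^{-1}\log(1+\varepsilon V)$ in place of $V$. The constants below do not depend on $\varepsilon$. A jump of $V$ is at most a constant times $1+x$. The error in linearizing $\psi$ over one jump is therefore at most
$$
\mathrm{const}\cdot\frac{\varepsilon(1+x)^2}{(1+\varepsilon(1+x)^2)^2}\le\mathrm{const}\cdot\sqrt\varepsilon\,(1+x).
$$
The last bound also holds for $1-\psi'(V)$, and $0<\psi'\le1$. The total jump rate is at most a constant times $1+x\mathbf 1\{k<c\}$. Thus (17) gives
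$$
\mathcal L\psi(V)\ge G-x-\eta(c-k)-\mathrm{const}\cdot\sqrt\varepsilon\,\big(1+x+x^2\mathbf 1\{k<c\}\big).
$$

Apply Dynkin's formula from the first time $\tau$ at which the system is full. This time has finite mean, because in each unit interval there is a probability bounded away from zero that $c$ primary calls arrive and no call ends. Dialing does not decrease $\psi(V)$, and $\psi(V)$ grows at most logarithmically in $t$. Using (2) for the quadratic term, we obtain
$$
Y(t)\ge Gt-\mathrm{const}\cdot\sqrt\varepsilon\,(t+Y(t))-o(t).
$$
Let $t\to\infty$ and then $\varepsilon\downarrow0$. This gives $\liminf Y(t)/t\ge G$. $\square$

It follows that the constant $G$ in Lemma 4 is unique.

### 5.3 Structure of the reservation level

Let $\rho=\lambda/(c\mu)$. Say that *level $m$ has a threshold* if $\{x>0:R(x)\ge m\}=(\ell_m,\infty)$ for some $\ell_m\ge0$.

**Theorem 5.** *In the setting of Theorem 4, the following hold.*

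*(a) $R(x)=c$ for all large $x$. For each $x$, $R(x)$ is nonincreasing in the reward $r$.*

*(b) Level $1$ has the threshold $\ell_1=\inf\{x>0:(\lambda+\nu x)(G-x)>\lambda\mu r\}$. If $c\ge2$, level $2$ has a threshold whenever $\nu\le c\mu$ or $\rho\le1/2$.*

*(c) For each $m$ and $\rho$ there is an $\varepsilon(m,\rho)>0$ such that level $m$ has a threshold whenever $c\ge m$ and $\nu/\lambda\le\varepsilon(m,\rho)$.*

By (c), $R$ is nondecreasing when $c,\lambda,\mu$ are fixed and $\nu$ is small. If instead $\rho,\mu,\nu$ are fixed, each given level has a threshold once $c$ is large.

The proof uses a sign-change lemma. A vector $Z$ *contains* a word $(w_1,\dots,w_n)$ of signs if there are indices $i_1<\dots<i_n$ with $w_lZ_{i_l}>0$ for every $l$.

**Lemma 5.** *Let $D$ and $\tilde D$ solve (16) with the same $\eta$ and with boundary functions $\chi$ and $\tilde\chi$. Put $Z=D-\tilde D$ and $\phi=\chi-\tilde\chi$, and let $w$ be an alternating word of length $n$. Suppose that $Z(x_1)$ does not contain $w$, where $x_1>0$, and that $w_n\phi\le0$ on $[x_1,x_2]$. Then $Z$ does not contain $w$ anywhere on $[x_1,x_2]$.*

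*Proof.* We have $(y_k-\tilde y_k)Z_k\le0$. Hence, almost everywhere on $[x_1,x_2]$,
$$
\big((\pm Z_k)^+\big)'\le\mathrm{const}\cdot\Big(\sum_{|j-k|\le1}(\pm Z_j)^++\mathbf 1\{k=c-1\}(\pm\phi)^+\Big),
$$
where the indices lie in $\{0,\dots,c-1\}$. Differentiate
$$
\Omega=\sum_{i_1<\dots<i_n}\ \prod_{l=1}^n(w_lZ_{i_l})^+.
$$
Only the last index can equal $c-1$, so $\phi$ contributes nothing. Moving one index to a neighboring position either produces another term of $\Omega$ or makes two indices of opposite sign coincide. In the latter case the product is zero. Therefore $\Omega'\le\mathrm{const}\cdot\Omega$, and $\Omega$ remains zero. $\square$

*Proof of Theorem 5.* (a) The first claim follows from Lemma 4. For the second, take rewards $r_1<r_2$ and set $Z=D^{(1)}/\eta_1-D^{(2)}/\eta_2$. Both normalized vectors solve (16) with $\eta=1$. The difference $\phi$ of their boundary functions is affine and strictly decreasing. By Lemma 4, $Z_{c-1}\to\infty$.

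By comparison, the zero $x_1$ of $\phi$ must then be positive, and $Z\ge0$ on $(0,x_1]$. Lemma 5 shows that $Z$ never contains $(-,+)$. Suppose that $D_k^{(1)}(x)=0<D_k^{(2)}(x)$. Then $x>x_1$. We have $Z_j(x)\le0$ for $j\le k$ by the ordering, and for $j>k$ by the absence of $(-,+)$. Comparison gives $Z\le0$ on $[x,\infty)$, a contradiction.

(b) and (c). For level $1$, consider the concave function $f=a(G-x)/\lambda-\eta$. The solution is zero until $f$ first becomes positive, and $D_{c-1}>0$ wherever $f>0$. At any later zero of $D_{c-1}$, the whole vector would vanish, and $f$ would be nonpositive from then on. The solution would then remain zero, contrary to Lemma 4.

Now let $m\ge2$ and $k_0=c-m$. We compare $D$ with a solution that stays on the point of leaving zero in coordinate $k_0$. Put $s=\lambda/a\in(0,1]$ and $q_j=(k_0+j)\mu/\lambda$. Define polynomials by $\Pi_0=0$ and
$$
\Pi_j(s)=s\Big[j+q_j\Pi_{j-1}(s)-\frac\nu\lambda s(1-s)\sum_{i<j}\Pi_i'(s)\Big],\qquad1\le j\le m.
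$$
Write $I(s)=\Pi_m-q_m\Pi_{m-1}=\sum_{n\ge1}I_ns^n$. Set $P_k=\eta\Pi_{k-k_0}(s)/\lambda$ for $k\ge k_0$ and $P_k=0$ for $k<k_0$. With primes on $P$ denoting derivatives in $x$, the recursion says that
$$
aP_k-k\mu P_{k-1}=\eta(k-k_0)+\nu x\sum_{i<k}P_i'\qquad(k_0\le k\le c).
$$
Suppose that, on $(0,1]$ and for some real $n_0\ge0$,
$$
\Pi_1,\dots,\Pi_{m-1}\ge0,\qquad\sum_nn(n-n_0)I_ns^n\ge0.\tag{18}
$$
We show first that (18) gives level $m$ a threshold, and then verify it in the stated cases.

Taking differences in $k$ shows that $P$ is a bounded solution of (16) with boundary function $\eta I$. By (18), $s^{1-n_0}I'(s)$ is nondecreasing, so $s^2I'(s)$ is nondecreasing once it is positive. The function $\phi=G-x-\eta I$ has derivative $-1+\eta\nu s^2I'(s)/\lambda$ in $x$. It therefore first increases and then decreases. Its signs are successively $\le0$, $\ge0$ and $\le0$, on three intervals of which the first two may be empty.

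Let $Z=D-P$. By comparison, $Z\le0$ on the first interval. If that interval is empty, the components of $Z$ still have a common weak sign near $0$. Lemma 5 shows that $Z$ does not contain $(+,-)$ before the third interval, and never contains $(+,-,+)$.

Suppose that $D_{k_0}>0$ just to the left of $x^*$ and $D_{k_0}(x^*)=0$. Since $Z_{k_0}=D_{k_0}$ and $aP_{k_0+1}=\eta$,
$$
\nu xZ_{k_0}'\ge aZ_{k_0+1}-(a+c\mu)Z_{k_0}.
$$
For $Z_{k_0}$ to reach zero, we must have $Z_{k_0+1}<0$ along a sequence increasing to $x^*$. At these points $Z$ contains $(+,-)$. They therefore lie in the third interval, and $Z_k\le0$ there for all $k>k_0$. At $x^*$ the coordinates $k\le k_0$ vanish by the ordering. Hence $Z(x^*)\le0$, and comparison gives $D\le P$ on $[x^*,\infty)$. This contradicts Lemma 4, so level $m$ has a threshold.

For $m=2$ we have $\Pi_1=s$ and
$$
I(s)=\Big(2-\frac1\rho\Big)s+\frac{c\mu-\nu}{\lambda}s^2+\frac\nu\lambda s^3.
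$$
Condition (18) holds with $n_0=1$ if $\nu\le c\mu$, and with $n_0=2$ if $\rho\le1/2$. This proves (b).

For (c), note that $q_j=(1-(m-j)/c)/\rho$. All coefficients are thus continuous functions of $\nu/\lambda$ and of $1/c$, which we let range over $[0,1/m]$. The degrees are at most $2m-1$. At $\nu/\lambda=0$ the recursion gives $\Pi_j/s\ge j$ and
$$
I(s)=\sum_{n=1}^m(u_{n-1}-u_n)s^n,\qquad u_n=(m-n)\,q_mq_{m-1}\cdots q_{m-n+1},
$$
with $u_0=m$. The ratios $u_n/u_{n-1}$ decrease strictly to zero. Hence some $n_0\in[0,m)$ satisfies $(n-n_0)I_n>0$ for all $1\le n\le m$ with $n\ne n_0$.

These strict inequalities, and the positivity of $\Pi_j/s$, persist for nearby parameters. The terms with $n>m$ then have small coefficients, and on $(0,1]$ they are dominated by the term $n=m$. Thus (18) holds in a neighborhood of each parameter point with $\nu/\lambda=0$. Compactness of $[0,1/m]$ gives $\varepsilon(m,\rho)$. $\square$

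## 6 Numerical example and discussion

Take one reliable server with $\lambda=\nu=1$ and exponential service times of rate $2$ for both call types. Then $\theta_{\max}=1$, and (7) gives $\Psi(0)=\theta/\ell$. Consequently,
$$
\ell=\frac{2\theta}{1-\theta},\qquad Q=\frac{1+\theta}{1-\theta},\qquad U=\frac{1+\theta}2,\qquad E[N_\ell]=U+Q-\theta.
$$

| Throughput $\theta$ | Threshold $\ell$ | Lower bound $Q$ | Optimal mean orbit | Exponential dialing |
|---|---|---|---|---|
| 0.25 | 0.667 | 1.667 | 2.042 | 2.292 |
| 0.50 | 2 | 3 | 3.250 | 3.750 |
| 0.75 | 6 | 7 | 7.125 | 7.875 |

The optimal mean exceeds $Q$ by $(1-\theta)/2$. This gap vanishes at capacity, as Corollary 1 predicts.

The example also checks Sections 4 and 5 against each other. At $\theta=1/2$ the optimal mean has slope $15/2$ in $\theta$. With $r=15/2$ and $c=1$, the solution in Lemma 4 has $G=7$ and
$$
D_0(x)=\frac{((x-2)^+)^2}{x}.
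$$
Theorem 4 therefore gives the same threshold $2$ and the same cost, $G-\delta r=-1/2=E[N_\ell]-r\theta$.

## 7 Conclusion

With Poisson arrivals, exponential retrials and unrecorded blocked attempts, one number summarizes all that a blended call center knows about its orbit. For the stable unreliable $M/G/1$ system with finite second moments, a threshold on this number is optimal for every nondecreasing convex orbit cost, and it yields the exact trade-off between outgoing throughput and mean delay. For reliable servers with equal exponential service times and linear costs, the same number determines the optimal reservation level.

We have not proved that this level is nondecreasing in $X$ for all parameter values; the optimality in Theorem 4 does not depend on that property. Multi-server systems with unequal service rates or breakdowns, and systems with impatient customers, also remain to be studied.
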